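# The Square-Root Threshold for the Number of Trees in Random Forests

Claude

*Autonomous unpublished manuscript*

In this letter, we determine, up to a factor of $n^{o(1)}$, how many trees a random forest needs in order to represent the majority of $n$ variables with subexponentially many nodes. Kumano and Akutsu showed that a forest of $T$ trees needs $\Omega((2^n/\sqrt n)^{2/(T+1)})$ nodes for this function. We raise the exponent from $2n/(T+1)$ to $n^2/(n+4T^2)$. In particular, the minimum number of nodes is $\Theta(2^n/\sqrt n)$ for every fixed $T$, and it is $2^{\Omega(n)}$ whenever $T=O(\sqrt n)$. Conversely, we show that $n^{1/2+o(1)}$ trees with $2^{o(n)}$ nodes represent the majority function exactly, and that the same holds for every two-class forest with $n$ trees and $O(n)$ nodes. For growing $T\le\sqrt n$, the two bounds determine the minimum number of nodes as $2^{\,n-T^{2-o(1)}}/\sqrt n$.

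## 1 Introduction

The number of trees is one of the first parameters to be fixed when a random forest is used. A forest with few trees is easier to inspect, but its trees may have to be very large to represent the target function. It is therefore useful to know how many nodes it costs to reduce the number of trees.

The basic test case is the majority function of $n$ variables, which is represented by $n$ trees of three nodes each. Kumano and Akutsu (2022, theorem 6) proved that a forest of $T<n$ trees needs

$$\Omega\left(\left(\frac{2^n}{\sqrt n}\right)^{\frac{2}{T+1}}\right) \tag{1.1}$$

nodes for it, and they asked for nontrivial upper bounds. Equation 1.1 is exponential in $n$ only when $T$ is bounded. Thus, it leaves open whether a slowly growing number of trees already removes the exponential cost. We show that the cost remains exponential up to $\sqrt n$ trees and ceases to be so at $n^{1/2+o(1)}$ trees.

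Sections 2 and 3 contain related work and definitions. Let $S(n,T)$ be the minimum number of nodes in a forest of $T$ trees for the majority function. Section 4 proves that for all odd $n$ and $T$,

$$S(n,T)\ge \frac{T}{\sqrt{2n+8T^2}}\;2^{\,n^2/(n+4T^2)}.$$

For $T=3$, this improves equation 1.1 from $\Omega(2^{n/2}/n^{1/4})$ to $\Omega(2^n/\sqrt n)$. For $T=\sqrt n$, it improves it from $\Omega(2^{2\sqrt n})$ to $\Omega(2^{n/5})$.

Section 5 develops the main tool for the upper bound. It is a family of $n^{o(1)}$ trees of depth $o(n)$ such that, on every input, most of them estimate the sum of the variables within $n^{1/2+o(1)}$. Section 6 turns these estimates into an exact, unweighted vote. For all positive integers $r$ and $\ell$, it represents the majority function by at most

$$n^{1/2+3/\ell}\,(r\lceil\log_2 n\rceil)^{100\ell}$$

trees of depth at most $\lceil n/r\rceil$. Section 7 combines the two bounds and extends the upper bound to arbitrary two-class forests. Section 8 lists the remaining gaps.

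## 2 Related Work

The closest studies are those of Kumano and Akutsu (2022) and Akutsu, Melkman, and Takasu (2023). The former obtained equation 1.1 by counting the sets of leaves reached by inputs in the two middle layers of the Boolean cube. The latter represented the majority function by $n-2c$ trees of size $O(n^{c+1})$ for each constant $c$. They also removed a constant number of trees from a general forest at the cost of a small classification error. At the other extreme, Vidal and Schiffer (2020) and Komusiewicz, Kunz, Sommer, and Sorge (2023) studied the conversion of a forest into a single tree. To our knowledge, equation 1.1 is the best published lower bound on $S(n,T)$, and no published construction has subexponential size with $T$ near $\sqrt n$.

Similar questions have been studied for depth-2 circuits of majority gates with fan-in $k$. Kulikov and Podolskii (2017) showed that $k=n^{2/3+o(1)}$ is the optimal fan-in when a small probability of error is allowed. Their lower bound uses the two middle layers, and their upper bound writes truncated block sums in unary. We use both ideas. For exact computation, Engels, Garg, Makino, and Rao (2020) raised the exponent in the lower bound to $4/5$. These results concern majority gates on fixed sets of variables, whereas a decision tree may choose its queries adaptively and need not be monotone.

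Our lower bound combines the discriminator argument of Hajnal, Maass, Pudlák, Szegedy, and Turán (1993) with a middle-layer version of the inequality of O'Donnell and Servedio (2007). Their inequality bounds the correlation of a decision tree with the sum of its variables.

The upper bound draws on several known ideas:

- Our merging operation is a variant of random-sign sketching (Alon, Matias, & Szegedy, 1999).
- We analyze it with the $K$-functional of the $\ell_1$ and $\ell_2$ norms, which Montgomery-Smith (1990) used for sums of random signs.
- Merges are selected with the tournaments of Erdős (1963). The resulting guarantee, that one of any two players makes a good choice, is in the spirit of hat guessing games (Butler, Hajiaghayi, Kleinberg, & Leighton, 2008).
- Lemma 5 is standard error reduction by medians and samplers (Bellare, Goldreich, & Goldwasser, 1993; Zuckerman, 1997).

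Estimators that average over fixed sets of variables are limited by the entropy-loss bound of Radhakrishnan and Ta-Shma (2000), which is why the trees in section 5 are adaptive. Apart from Hoeffding's inequality and standard binomial estimates, everything that we use is proved below.

## 3 Definitions

We write $[m]=\{1,\dots,m\}$, and $\mathbb Z_h$ denotes the integers modulo $h$. Logarithms have base 2. Binary values are represented by $-1$ and $1$, and $s(\mathbf x)$ is the sum of the elements of a vector $\mathbf x$. The numbers $n$ and $T$ are always positive and odd.

### 3.1 Decision Trees and Random Forests

**Definition 1** *(Tree). A tree on $\{-1,1\}^m$ is a rooted binary tree in which each internal node queries one variable and each leaf has a label. Its output is the label of the leaf reached by the input. It is a decision tree if the labels are in $\{-1,1\}$ and a regression tree if they are real.*

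The depth of a tree is the largest number of queries on a path. Any deterministic procedure that reads at most $d$ variables is a tree of depth at most $d$, and so has at most $2^d$ leaves. We assume that no variable is queried twice on a path, since removing such queries only makes a tree smaller.

**Definition 2** *(Random Forest). A random forest is a list $f_1,\dots,f_T$ of decision trees. It represents the function $\operatorname{sgn}(f_1+\dots+f_T)$, and its number of nodes is the total over its trees.*

As in Kumano and Akutsu (2022), the way in which the trees are learned plays no role. A forest can be padded to any larger odd number of trees by adding pairs of constant trees with opposite labels.

### 3.2 Majority Function

**Definition 3** *(Majority Function). The majority function on $\{-1,1\}^n$ is $\mathrm{Maj}_n(\mathbf x)=\operatorname{sgn}s(\mathbf x)$. The minimum number of nodes in a forest of $T$ trees representing it is denoted by $S(n,T)$.*

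We use the standard estimates

$$\binom{u}{\lfloor u/2\rfloor}\le\frac{2^u}{\sqrt{u+1}},\qquad \binom{n+1}{(n+1)/2}\ge\frac{2^{n+1}}{\sqrt{2(n+1)}}. \tag{3.1}$$

## 4 Lower Bound of the Number of Nodes

We first show that a small tree can hardly distinguish the two middle layers of the cube.

**Lemma 1.** *Let $\mathbf x$ be uniformly distributed on $\{\mathbf x\in\{-1,1\}^n : s(\mathbf x)=\pm1\}$, and let $t$ be an integer with $0\le t<n$. Then every decision tree $f$ with $L$ leaves satisfies*

$$E[s(\mathbf x)f(\mathbf x)]\le\sqrt{\frac{t}{n(n+1-t)}}+\frac{L}{2^{t+1}}\sqrt{\frac{2(n+1)}{n+1-t}}. \tag{4.1}$$

**Proof.** Put $x_0=-s(\mathbf x)$. Then $(x_0,x_1,\dots,x_n)$ is uniform on the sign vectors with sum zero, and this distribution is invariant under permutations of the coordinates.

We change $f$ into a complete tree $f'$ of depth $t$. Each internal node at depth $t$ becomes a leaf with label 0. Each leaf at smaller depth is extended by queries to new variables, keeping its label. Then $f'(\mathbf x)=f(\mathbf x)$ unless $\mathbf x$ reaches a leaf of $f$ deeper than $t$, in which case the two values differ by 1.

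Such a leaf fixes at least $t+1$ of the $n+1$ coordinates. By equation 3.1, it is reached with probability at most

$$\binom{n-t}{\lfloor (n-t)/2\rfloor}\Big/\binom{n+1}{(n+1)/2}\le\frac1{2^{t+1}}\sqrt{\frac{2(n+1)}{n+1-t}}.$$

Hence, $E[s(f-f')]$ is at most the second term of equation 4.1.

Let $z$ be the sum of the $t$ values read by $f'$. By permutation invariance, each sequence of answers has the same probability as it has for the queries $x_1,\dots,x_t$. Since $E[x_ix_j]=-1/n$ for $i\neq j$, we have

$$E[z^2]=t-\frac{t(t-1)}n=\frac{t(n+1-t)}n.$$

Conditioned on a leaf of $f'$, the $n+1-t$ unread coordinates, which include $x_0$, are exchangeable and have sum $-z$. The conditional expectation of $s(\mathbf x)$ is therefore $z/(n+1-t)$. Thus,

$$E[sf']\le\frac{E|z|}{n+1-t}\le\frac{\sqrt{E[z^2]}}{n+1-t},$$

which is the first term of equation 4.1. □

Summing this inequality over the trees of a forest gives the lower bound.

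**Theorem 1.** *Every forest of $T$ trees that represents $\mathrm{Maj}_n$ has at least*

$$\frac{T}{\sqrt{2n+8T^2}}\;2^{\,n^2/(n+4T^2)} \tag{4.2}$$

*leaves.*

**Proof.** Let the trees be $f_1,\dots,f_T$, with $L$ leaves in total. Choose

$$t=\left\lfloor \frac{n(n+1)}{n+4T^2}\right\rfloor<n.$$

This choice gives

$$\frac{t}{n(n+1-t)}\le\frac1{4T^2},\qquad \frac{n+1}{n+1-t}\le\frac{n+4T^2}{4T^2}.$$

On the two middle layers, $s(\mathbf x)\sum_i f_i(\mathbf x)\ge1$. Taking expectations and applying lemma 1 to each tree, we obtain

$$1\le\frac12+\frac{L}{2^{t+1}}\sqrt{\frac{n+4T^2}{2T^2}}.$$

The theorem follows because $t+1>n^2/(n+4T^2)$. □

The exponent in equation 4.2 exceeds $2n/(T+1)$ whenever $3\le T<n/12$. For $T\ge n/12$, the expression in equation 1.1 is bounded by a constant.

## 5 Estimation of a Sum by Few Trees

In this section, we construct a small family of shallow regression trees, most of which estimate $s(\mathbf x)$ well on any given input.

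The variables are placed in an array with $h$ rows. We repeatedly rotate columns and add them in groups until one column remains. Each entry of this column depends on only one $h$th of the array. If its entries are nearly equal, then any one of them gives a good estimate of the total. The difficulty is to choose good rotations while reading little of the array.

Throughout this section, $h,w\ge2$ and $\ell,N,\Lambda\ge1$ are integers satisfying

$$e^{\Lambda}\ge4Nhw^{\ell+1}, \tag{5.1}$$

and $M$ is an integer with $1\le M\le w^{\ell-1}$. We put

$$b=h^2w^2\Lambda,\qquad c=2h\Lambda,\qquad \kappa=2b\sqrt w,\qquad R=16^b. \tag{5.2}$$

### 5.1 Arrays and Merges

An *array* $v$ is a list of columns $v_i\in\mathbb R^{\mathbb Z_h}$. It is *centered* if each column has sum zero, and *centering* an array means subtracting from each column its mean. With $|v_i|$ denoting Euclidean length, let

$$\|v\|_1=\sum_i|v_i|,\qquad \|v\|_2=\Big(\sum_i|v_i|^2\Big)^{1/2}.$$

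**Definition 4** *(Mixed Norm). For a centered array $v$,*

$$\|v\|=\min\{\kappa\|y\|_2+\|z\|_1 : v=y+z,\ y\text{ and }z\text{ centered}\}.$$

This norm satisfies the triangle inequality and is at most both $\|v\|_1$ and $\kappa\|v\|_2$. It does not increase when columns are replaced by zero. Moreover, if $v$ has at most $\kappa^2$ nonzero columns, then

$$\|v\|=\|v\|_1\le\kappa\|v\|_2. \tag{5.3}$$

Indeed, an optimal pair $y,z$ may then be taken to vanish outside these columns, and the Cauchy–Schwarz inequality gives $\|v\|_1\le\|y\|_1+\|z\|_1\le\kappa\|y\|_2+\|z\|_1$.

**Definition 5** *(Merge). Consider arrays with $Mw$ columns $v_{p,i}$, where $p\in[M]$ and $i\in[w]$. The $w$ columns with first index $p$ form cell $p$. A merge $\Phi$ is specified by shifts $\sigma_{p,i}\in\mathbb Z_h$, and it maps $v$ to the array with the $M$ columns*

$$(\Phi v)_p(a)=\sum_{i=1}^w v_{p,i}(a+\sigma_{p,i})\qquad(a\in\mathbb Z_h).$$

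A merge is linear, preserves the sum of all entries, commutes with centering, and satisfies $\|\Phi v\|_1\le\|v\|_1$. For $V\subseteq[M]$, let $v_V$ be obtained from $v$ by replacing the cells outside $V$ by zero. Then $\Phi v_V$ is obtained from $\Phi v$ by replacing the columns outside $V$ by zero.

The next lemma gives a family of merges in which the number of bad members, for any array, is only logarithmic in the size of the family.

**Lemma 2.** *There exist merges $\Phi_1,\dots,\Phi_R$ such that for every centered array $v$, fewer than $b$ indices $j$ satisfy $\|\Phi_jv\|>3\|v\|$.*

**Proof.** Choose the shifts $\sigma^j_{p,i}$ of all the merges independently and uniformly. Let $J\subseteq[R]$ have $b$ elements. We call a cell $p$ *regular for $J$* if, for all $i<i'$ and all $a\in\mathbb Z_h$, the fraction of $j\in J$ with $\sigma^j_{p,i}-\sigma^j_{p,i'}=a$ differs from $1/h$ by at most $1/(hw)$.

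By Hoeffding's inequality and equation 5.1, a cell is irregular with probability at most

$$\binom w2 h\cdot2e^{-2b/(hw)^2}\le hw^2e^{-2\Lambda}\le\frac1{4M}.$$

For fixed $J$, these events are independent over the cells. Hence, the probability that some $J$ has at least $4b^2$ irregular cells is at most

$$R^bM^{4b^2}(4M)^{-4b^2}=2^{-4b^2}<1.$$

We fix shifts for which every $J$ has fewer than $4b^2$ irregular cells.

Now fix $v$ and $J$. It suffices to find one $j\in J$ with $\|\Phi_jv\|\le3\|v\|$. Let $v=y+z$ attain the minimum in definition 4. Let $G$ and $I$ be the sets of regular and irregular cells for $J$, respectively.

For $p\in G$, write $y_i=y_{p,i}$ and $\Gamma_{i,i'}(a)=\sum_{a'}y_i(a'+a)y_{i'}(a')$. Then

$$|(\Phi_jy)_p|^2=\sum_i|y_i|^2+\sum_{i\ne i'}\Gamma_{i,i'}(\sigma^j_{p,i}-\sigma^j_{p,i'}).$$

Since $y$ is centered, $\sum_a\Gamma_{i,i'}(a)=0$. Also, $|\Gamma_{i,i'}(a)|\le|y_i||y_{i'}|$. By regularity, the average of each cross term over $j\in J$ is therefore at most $|y_i||y_{i'}|/w$. Thus,

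$$\frac1b\sum_{j\in J}|(\Phi_jy)_p|^2\le\sum_i|y_i|^2+\frac1w\Big(\sum_i|y_i|\Big)^2\le2\sum_i|y_i|^2.$$

Summing over $p\in G$, we find $j\in J$ with $\|\Phi_jy_G\|_2\le\sqrt2\|y\|_2$.

The array $y_I$ has at most $4b^2w=\kappa^2$ nonzero columns, so $\|y_I\|_1\le\kappa\|y\|_2$. Consequently,

$$\|\Phi_jv\|\le\kappa\|\Phi_jy_G\|_2+\|y_I\|_1+\|z\|_1\le(\sqrt2+1)\kappa\|y\|_2+\|z\|_1\le3\|v\|.$$

□

### 5.2 Selection of a Merge from a Partial View

We now consider $N$ players, each of whom sees few cells and selects one of the merges of lemma 2. A merge that is good on the cells seen by a player may be bad elsewhere. However, we can arrange that of any two players, one selects a merge that is good on the cells seen by the other.

**Lemma 3.** *There exist sets $V_1,\dots,V_N\subseteq[M]$ of size at most $M/h$, and a rule that determines an index $j_t\in[R]$ from $v_{V_t}$ alone, with the following property. For every centered array $v$, all but at most $2c$ of the indices $t\in[N]$ satisfy*

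$$\|\Phi_{j_t}v\|\le4c\|v\|.$$

**Proof.** First, we choose the sets so that any $c$ of them, with distinct indices, leave fewer than $c$ cells uncovered. If $M<c$, empty sets suffice. Otherwise, $M\ge h$, and we choose the sets independently and uniformly among those of size $\lfloor M/h\rfloor\ge M/(2h)$. One set misses $c$ given cells with probability at most $(1-1/(2h))^c\le e^{-\Lambda}$. Hence, the requirement fails with probability at most $(NMe^{-\Lambda})^c<1$.

Second, we choose a tournament on $[R]$, that is, for each pair of distinct indices we declare that exactly one *beats* the other. We require that for each set of at most $b$ indices, some index outside the set beats all of its members. It is enough to check sets of size $b$. As in Erdős (1963), a uniformly random tournament fails with probability at most

$$R^b(1-2^{-b})^{R-b}\le2^{4b^2}e^{-8^b/2}<1.$$

The rule is as follows. Let

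$$D_t=\{j\in[R]:\|\Phi_jv_{V_t}\|>3\|v_{V_t}\|\}.$$

This set is determined by $v_{V_t}$, and $|D_t|<b$ by lemma 2. Let $j_t$ be the least index outside $D_t$ that beats every member of $D_t$.

We say that $t'$ *supports* $t$ if $j_t\notin D_{t'}$. Of any two distinct players $t$ and $t'$, at least one supports the other, since otherwise each of $j_t$ and $j_{t'}$ would beat the other. If $Z$ is the set of players with fewer than $c$ supporters, then

$$\binom{|Z|}2\le(c-1)|Z|,$$

and so $|Z|<2c$.

Let $t\notin Z$, let $t_1,\dots,t_c$ be distinct supporters of $t$, and write $\Phi=\Phi_{j_t}$. For each $i$,

$$\|\Phi v_{V_{t_i}}\|\le3\|v_{V_{t_i}}\|\le3\|v\|.$$

Let $U$ be the set of cells not covered by $V_{t_1},\dots,V_{t_c}$. The array $v_U$ has at most $cw\le\kappa^2$ nonzero columns, so equation 5.3 gives

$$\|\Phi v_U\|\le\|v_U\|_1=\|v_U\|\le\|v\|.$$

Finally, partition $[M]\setminus U$ into sets $V'_i\subseteq V_{t_i}$. Replacing columns by zero does not increase the norm, and therefore

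$$\|\Phi v\|\le\|\Phi v_U\|+\sum_{i=1}^c\|\Phi v_{V'_i}\|\le(1+3c)\|v\|\le4c\|v\|.$$

□

### 5.3 Construction of the Regression Trees

One application of lemma 3 divides the number of columns by $w$. It multiplies the norm by at most $4c$, which needs to grow only logarithmically with $w$. We apply it $\ell$ times.

**Lemma 4.** *Let $m\le hw^\ell$. There exist $N^\ell$ regression trees on $\{-1,1\}^m$, each of depth at most $(\ell+1)w^\ell$, such that for every $\mathbf x$, all but at most a fraction $2c\ell/N$ of them output a value within $h\kappa(4c)^\ell\sqrt m$ of $s(\mathbf x)$.*

**Proof.** Place the variables in an array $X^0$ with $w^\ell$ columns, filling unused positions with zeros. For each $i\in[\ell]$, fix the merges, sets, and rule of lemmas 2 and 3 for $M=w^{\ell-i}$.

We define one tree for each $(t_1,\dots,t_\ell)\in[N]^\ell$. In round $i$, the columns of $X^{i-1}$ are grouped consecutively into $w^{\ell-i}$ cells. The tree evaluates the cells in $V_{t_i}$, centers their columns, and selects a merge by the rule. The array $X^i$ is defined as the image of $X^{i-1}$ under this merge. After round $\ell$, the tree evaluates entry 0 of the single column $X^\ell$ and outputs $hX^\ell(0)$.

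Only the entries just mentioned are evaluated. Once the first $i-1$ merges are known, each entry of $X^{i-1}$ is the sum of $w^{i-1}$ known positions of $X^0$. Thus, round $i$ needs at most

$$\frac{w^{\ell-i}}h\cdot wh\cdot w^{i-1}=w^\ell$$

queries. The output needs at most $w^\ell$ more, which proves the bound on the depth.

Now fix $\mathbf x$, and let $v^i$ be the centering of $X^i$. For fixed $t_1,\dots,t_{i-1}$, the array $v^{i-1}$ does not depend on $t_i$. By lemma 3, at most $2c$ values of $t_i$ violate $\|v^i\|\le4c\|v^{i-1}\|$. Hence, all but at most a fraction $2c\ell/N$ of the trees satisfy

$$\|v^\ell\|\le(4c)^\ell\|v^0\|\le(4c)^\ell\kappa\sqrt m,$$

where we used $\|v^0\|_2\le\|X^0\|_2=\sqrt m$.

The entries of $X^\ell$ sum to $s(\mathbf x)$, so the error of the output is $h|v^\ell(0)|$. By equation 5.3, this is at most $h\|v^\ell\|$. □

## 6 Upper Bound of the Number of Trees

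In this section, we convert estimates into an exact representation of the majority function. The variables are partitioned into $k$ blocks, and $s_i$ denotes the sum of the variables in block $i$.

**Definition 6** *(Estimator). An estimator is a tree whose leaves are labeled by vectors $(\hat s_1,\dots,\hat s_k)\in\mathbb R^k$. For a given tolerance $\Delta$, it is accurate on an input if $|\hat s_i-s_i|\le\Delta$ for all $i$.*

### 6.1 Conversion of Estimates into Votes

We first enlarge a family of estimators while keeping the number of inaccurate ones below the size of the original family.

**Lemma 5.** *Suppose that there are $B$ estimators of depth at most $d$, of which at most $B/16$ are inaccurate on each input. Then for every positive integer $P$, there are $P$ estimators of depth at most $(\lceil\log P\rceil+3)d$, of which fewer than $B$ are inaccurate on each input.*

**Proof.** Let $q$ be the odd number in $\{\lceil\log P\rceil+2,\lceil\log P\rceil+3\}$. Choose $P$ tuples from $[B]^q$ independently and uniformly.

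For a fixed set $Z\subseteq[B]$ with $|Z|\le B/16$, a tuple has more than half of its entries in $Z$ with probability at most $2^q16^{-q/2}\le1/(4P)$. The probability that some such $Z$ has $B$ such tuples is at most $2^BP^B(4P)^{-B}<1$. Fix tuples for which this does not happen.

For each tuple, run its $q$ estimators and output the coordinatewise median. The median is accurate whenever more than half of the $q$ estimators are. Taking $Z$ to be the set of inaccurate estimators on a given input proves the lemma. □

Next, we divide a multiple of each block sum into $P$ integer shares and assign one share to each estimator. An accurate estimator predicts its share within 1, so two trees suffice to supply the correction.

**Lemma 6.** *Let $B$ and $\Delta$ be positive integers, and let $W=11kB$ and $P=W\Delta$. Suppose that each block has at most $m$ variables and that there are $P$ estimators of depth at most $d$, of which at most $B$ are inaccurate on each input for tolerance $\Delta$. Then $\mathrm{Maj}_n$ is represented by a forest of $12kP+1$ trees of depth at most $d+m$.*

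**Proof.** Number the estimators by $g=0,\dots,P-1$, and let $\hat s_{g,i}$ be their outputs. Write $s=s(\mathbf x)$, and define

$$u_{g,i}=\left\lfloor\frac{Ws_i+g}P\right\rfloor,\qquad \hat u_{g,i}=\left\lfloor\frac{W\hat s_{g,i}+g}P\right\rfloor,\qquad U_g=\sum_{i=1}^ku_{g,i},\qquad \hat U_g=\sum_{i=1}^k\hat u_{g,i}.$$

Every integer $z$ satisfies $\sum_{g=0}^{P-1}\lfloor(z+g)/P\rfloor=z$, and each term of this sum differs from $z/P$ by less than 1. Hence,

$$\sum_gU_g=Ws,\qquad |U_g-s/\Delta|<k. \tag{6.1}$$

If estimator $g$ is accurate, then $|u_{g,i}-\hat u_{g,i}|\le1$ for all $i$, and so $|U_g-\hat U_g|\le k$.

Let $\mathrm{clip}_H(z)=\max\{-H,\min\{H,z\}\}$, and define

$$Y_g=\mathrm{clip}_{5k}(\hat U_g)+\sum_{i=1}^k\mathrm{clip}_1(u_{g,i}-\hat u_{g,i}),\qquad Y=\sum_gY_g. \tag{6.2}$$

We always have $|Y_g|\le6k$. We claim that $Y$ is nonzero and has the sign of $s$.

Suppose first that $|s|\le3k\Delta$. Then $|U_g|<4k$ for all $g$. For an accurate estimator, no value is changed by clipping, so $Y_g=U_g$. For an inaccurate one, $|Y_g-U_g|\le10k$. By equation 6.1,

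$$|Y-Ws|\le10kB<W\le W|s|,$$

which proves the claim in this case.

Suppose next that $s>3k\Delta$. For an accurate estimator, $U_g>2k$ and $\hat U_g\ge k+1$, so $Y_g\ge1$. Therefore,

$$Y\ge P-B-6kB>0.$$

The case $s<-3k\Delta$ follows by reversing the signs in these inequalities.

It remains to express $Y$ by votes. Every integer $z$ with $|z|\le H$ satisfies

$$2z=\sum_{a=-H}^{H-1}\operatorname{sgn}\left(z-a-\tfrac12\right).$$

Each clipped term in equation 6.2 is determined by one estimator and at most one block. Thus, $2Y_g$ is a sum of $10k+2k$ decision trees of depth at most $d+m$. Together with one constant tree of label 1, we obtain $12kP+1$ trees whose sum is $2Y+1$. Since $Y$ is a nonzero integer, this sum has the sign of $Y$. □

### 6.2 Choice of Parameters

We now combine lemmas 4, 5, and 6.

**Theorem 2.** *For every odd $n\ge3$ and all positive integers $r$ and $\ell$, the function $\mathrm{Maj}_n$ is represented by a forest of at most*

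$$n^{1/2+3/\ell}\,(r\lceil\log n\rceil)^{100\ell} \tag{6.3}$$

*trees, each of depth at most $\lceil n/r\rceil$.*

**Proof.** Put $\lambda=\lceil\log n\rceil$ and $\rho=r\lambda\ge2$. If the value in equation 6.3 is at least $n$, the forest $x_1,\dots,x_n$ suffices. We may therefore assume that it is less than $n$. In particular,

$$\rho^{100\ell}<n,\qquad 100\ell<\lambda\le\rho.$$

Partition the variables into $k=4r$ blocks of size at most $\lceil n/(4r)\rceil\le n/(2r)$. In section 5, take

$$w=\left\lfloor(n/\rho^2)^{1/\ell}\right\rfloor,\qquad h=3\rho^2,\qquad N=\rho^6,\qquad \Lambda=3\lambda.$$

Since $w\ge\rho^{98}\ge\ell$, we have $n/\rho^2<(w+1)^\ell\le3w^\ell$, and so $n\le hw^\ell$. Equation 5.1 holds because

$$4Nhw^{\ell+1}\le12\rho^8n^2\le n^3\le e^\Lambda.$$

The quantities in equation 5.2 satisfy

$$4c=72\rho^2\lambda\le\rho^4,\qquad h\kappa=162\rho^6\lambda w^{5/2}\le\rho^9n^{3/\ell},\qquad k\cdot\frac{2c\ell}N=\frac{144\ell}{\rho^3}\le\frac1{16}.$$

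Apply lemma 4 to each block. For each index in $[N]^\ell$, combine the $k$ trees with that index into one estimator. This gives $B=\rho^{6\ell}$ estimators of depth at most

$$k(\ell+1)w^\ell\le\frac{8r\ell n}{\rho^2}.$$

On each input, at most $B/16$ of them are inaccurate for the tolerance

$$\Delta=\left\lceil\rho^{9+4\ell}n^{1/2+3/\ell}\right\rceil.$$

Now apply lemma 5 with $P=11kB\Delta$, followed by lemma 6. The number of trees is

$$12kP+1\le133k^2B\Delta\le4256\,r^2\rho^{9+10\ell}n^{1/2+3/\ell}\le\rho^{11+10\ell}n^{1/2+3/\ell},$$

which is at most the value in equation 6.3. In particular, $P<n$, so $\lceil\log P\rceil+3\le2\lambda$. The depth is therefore at most

$$2\lambda\cdot\frac{8r\ell n}{\rho^2}+\frac n{2r}=\frac{16\ell}{\lambda}\cdot\frac nr+\frac n{2r}\le\frac nr.$$

□

## 7 Comparison of the Lower and Upper Bounds

### 7.1 The Threshold

Let $\psi(z)=\sqrt{\log z\,\log\log z}$, so that $2^{\psi(n)}=n^{o(1)}$.

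**Theorem 3.** *There is an absolute constant $A>0$ for which the following statements hold as $n\to\infty$.*

*(a) If $T=o(\sqrt n)$, then $S(n,T)=2^{n-o(n)}$. If $T=O(\sqrt n)$, then $S(n,T)=2^{\Omega(n)}$.*

*(b) If $\sqrt n\,2^{A\psi(n)}\le T\le n$, then $T$ trees of depth at most $\lceil n/\log n\rceil$ represent $\mathrm{Maj}_n$. In particular, $S(n,T)=2^{o(n)}$.*

*(c) Fix $0<\eta<1/2$, and let $\gamma=\eta^2/3000$. If $n^{1/2+\eta}\le T\le n$, then $T$ trees of depth at most $\lceil n^{1-\gamma}\rceil$ represent $\mathrm{Maj}_n$. In particular, $S(n,T)=2^{O(n^{1-\gamma})}$.*

**Proof.** Statement a follows from theorem 1 and the trivial bound $S(n,T)\le2^{n+1}+T$.

For statement b, apply theorem 2 with $r=\lceil\log n\rceil$ and $\ell=\lceil\sqrt{\log n/\log\log n}\,\rceil$. The logarithm of the number of trees is at most $\frac12\log n+O(\psi(n))$.

For statement c, take $r=\lceil n^\gamma\rceil$ and $\ell=\lceil9/\eta\rceil\le10/\eta$. Then $3/\ell\le\eta/3$ and $100\ell\gamma\le\eta/3$, so the number of trees is at most $n^{1/2+2\eta/3+o(1)}$.

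In both cases, we pad the forest to exactly $T$ trees. □

### 7.2 The Number of Nodes below the Threshold

Below the threshold, we can describe how much a forest saves over a single tree.

**Theorem 4.** *For every fixed $T$, $S(n,T)=\Theta(2^n/\sqrt n)$. Moreover, as $T\to\infty$, uniformly over $n\ge T^2$,*

$$\frac{2^n}{\sqrt n}\,2^{-4T^2}\le S(n,T)\le\frac{2^n}{\sqrt n}\,2^{-T^{2-o(1)}}.$$

**Proof.** We have $n^2/(n+4T^2)\ge n-4T^2$. For $5\le T\le\sqrt n$, we also have $T/\sqrt{2n+8T^2}\ge1/\sqrt n$. Thus, both lower bounds follow from theorem 1.

For the upper bounds, call a prefix $(x_1,\dots,x_{n-u})$ *open* if its sum has absolute value at most $u$. A prefix that is not open determines $\mathrm{Maj}_n$. Since $n$ is odd, the sum of an open prefix of this length takes at most $u$ values. By equation 3.1 and $(n-u+1)(u+1)\ge n$, the number of these prefixes is at most

$$\frac{u\,2^{n-u}}{\sqrt{n-u+1}}\le\frac{2^n}{\sqrt n}\,u\sqrt{u+1}\;2^{-u}. \tag{7.1}$$

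Consider the tree that reads $x_1,x_2,\dots$ in order until the prefix is not open. Summing equation 7.1 over $u$ shows that it has $O(2^n/\sqrt n)$ nodes. Padding it with constant trees proves the statement for fixed $T$.

Now let $T$ be large, and let $m$ be the largest integer with

$$2m+1\le T^2\,2^{-2A\psi(T^2)}.$$

Then $m=T^{2-o(1)}$, $m\le n/2$, and $\sqrt{2m+1}\,2^{A\psi(2m+1)}\le T\le2m+1$. By theorem 3b, $\mathrm{Maj}_{2m+1}$ is represented by $T$ trees of depth at most $m/2$.

The sum $z$ of an open prefix of length $n-m$ satisfies $|z|\le m$ and $z\equiv m+1\pmod2$, so it is a sum of $m+1$ signs. Fixing $m+1$ variables of $\mathrm{Maj}_{2m+1}$ to these signs gives a forest $F_z$ for

$$\operatorname{sgn}(z+x_{n-m+1}+\dots+x_n).$$

It consists of $T$ trees of depth at most $m/2$.

The $i$th tree of our forest reads $x_1,\dots,x_{n-m}$ in order, and it stops with the correct answer as soon as the prefix is not open. At an open prefix of length $n-m$ with sum $z$, it continues as the $i$th tree of $F_z$. This forest represents $\mathrm{Maj}_n$. Summing equation 7.1 over $u\ge m$, we see that its number of nodes is

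$$O\left(T\cdot\frac{2^n}{\sqrt n}\,m^22^{-m}\cdot2^{m/2}\right).$$

For large $T$, this is at most $2^{n-m/3}/\sqrt n$. □

### 7.3 General Random Forests

The upper bound is not specific to the majority function. In the next theorem, the trees may use any binary tests, including axis-aligned tests on real features.

**Theorem 5.** *Let $F$ be a two-class forest with $n$ trees and $L$ leaves.*

*(a) If $L=O(n)$, then $F$ is equivalent to a forest with $n^{1/2+o(1)}$ trees and $2^{o(n)}$ nodes.*

*(b) If $L=n^{O(1)}$ and $0<\eta<1/2$ is fixed, then $F$ is equivalent to a forest with $O(n^{1/2+\eta})$ trees and $2^{O(n^{1-\eta^2/3000}\log n)}$ nodes.*

**Proof.** Take a forest for $\mathrm{Maj}_n$ with $T$ trees of depth at most $d$, where $1\le d\le n$. Replace each query to $x_i$ by a copy of the $i$th tree of $F$, and continue from each leaf of the copy according to its label. The resulting forest of $T$ trees is equivalent to $F$.

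Let $L_i\ge1$ be the number of leaves in the $i$th tree of $F$. A path that queries the set $I$ of variables gives rise to at most $\prod_{i\in I}L_i$ leaves. Enlarging $I$ to $d$ elements and applying the inequality of arithmetic and geometric means bounds this product by $(L/d)^d$. Hence, the new forest has at most $T(2L/d)^d$ leaves.

Statement a follows from theorem 3b, for which this bound is $2^{O(n\log\log n/\log n)}$. Statement b follows from theorem 3c. □

## 8 Conclusion

We have shown that the majority function needs exponentially many nodes in every forest with $O(\sqrt n)$ trees, whereas the earlier bound was exponential only for a bounded number of trees. We have also given exact representations of subexponential size with $n^{1/2+o(1)}$ trees. By theorem 5, no other two-class forest with $n$ trees and $O(n)$ nodes can extend the exponential lower bound beyond this threshold.

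Several questions remain. For $T$ of order $n^{1/2+\eta}$, our bounds place $\log S(n,T)$ between $\Omega(n^{1-2\eta})$ and $O(n^{1-\eta^2/3000})$, and the correct exponent is open. We do not know whether the factor $2^{A\psi(n)}$ in theorem 3 can be replaced by a polylogarithmic one. Finally, the construction relies on probabilistic existence arguments and has large constants, so an explicit construction that is useful for moderate $n$ is still needed.
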